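# Level set estimation and noisy sorting are easy in polynomial time but not in low degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times n$ matrix that is bi-isotonic up to unknown permutations of its rows and columns. Graf, Carpentier and Verzelen showed that its level sets can be recovered in polynomial time at the minimax rate $n/\theta^2$, up to logarithms, where $\theta$ is the signal-to-noise ratio. We prove that this result cannot be strengthened from polynomial time to low degree. For small tolerances, every procedure that ranks rows or classifies entries through signs of polynomials of degree $n^{o(1)}$ has risk at least $n^{3/2-o(1)}/\theta$. For ranking, this is the rate of the Borda count. In the classical noisy sorting model, we also show that polynomials of degree up to $n^{1/2-o(1)}$ have vanishing correlation with the order of two nearby players, although this order is found in polynomial time with high probability. The low-degree heuristic thus predicts a computational gap that does not exist, in standard models that are noisy and invariant under relabelling.

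## 1 Introduction

In crowdsourcing and tournament problems, one observes noisy entries of a matrix $M$ of success probabilities. A flexible assumption is that $M$ becomes monotone once its rows and columns are suitably ordered [2]. The simplest way to estimate these orders is the Borda count, which sorts the row and column sums. Its rate is suboptimal. Later algorithms [3, 4] improved on it for the Frobenius loss without reaching the minimax rate, which suggested a statistical-computational gap.

Graf, Carpentier and Verzelen [1] showed that there is no such gap when the goal is to separate the entries above $p+h$ from those below $p-h$. Their algorithm `SoHLoB` runs in polynomial time and is minimax optimal up to logarithms. It covers noisy sorting [5, 6] as a special case.

### 1.1 Level sets and low-degree polynomials

Gaps in models with latent permutations are now often studied with the low-degree method [7, 8, 9]. It treats the failure of all polynomials of polylogarithmic degree as evidence against all efficient algorithms. It has been applied to graphons [10], seriation [11] and ranking [12].

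`SoHLoB` only compares averages, so it looks like the kind of algorithm that the method should capture. Two questions follow.

- (a) Can the rate of [1] be attained by low-degree polynomials, at least after thresholding?
- (b) If not, does the failure already appear for noisy sorting with a constant margin?

### 1.2 Our contribution

The answer to (a) is no. Take standard Gaussian noise, one observation per entry on average, and $h=n^{-1/4}$. Then `SoHLoB` makes $n^{3/2+o(1)}$ errors, whereas every threshold procedure of degree $n^{o(1)}$ makes at least $n^{7/4-o(1)}$ errors on some matrix. A polynomial separation holds for every $h=n^{-\alpha}$ with $0<\alpha<1/2$. For $\alpha\ge 1/4$ we obtain the exact exponent of low-degree ranking (Theorem 3.1 and Corollary 3.3).

The answer to (b) is yes, for the usual correlation criterion of [8]. Polynomials of degree $D$ cannot order two players whose ranks differ by $o(\sqrt n/D)$, while a polylogarithmic difference suffices in polynomial time (Theorem 3.4).

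To our knowledge, these are the first low-degree lower bounds in a ranking model that exceed a rate known to be achievable in polynomial time. The main technical step is a Poincaré-type inequality for low-degree polynomials under a planted distribution. It lets us rule out thresholding for a recovery task even when the planted signal is easy to detect.

### 1.3 Organization and notation

Section 2 defines the model and the procedures, and Section 3 states the results. Section 4 describes the hard instances. Section 5 compares the results with earlier work. The proofs are in the appendices.

We write $x\lesssim y$ if $x\le Cy$ for a numerical constant $C$, and $x\wedge y=\min(x,y)$. The Euclidean or Frobenius norm is $|\cdot|$. For a random variable or vector $X$, we set $\|X\|=(\mathbb E|X|^2)^{1/2}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Throughout, $n$ exceeds a large numerical constant and $D\geq 1$ is an integer.

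## 2 Preliminaries

### 2.1 Problem formulation

We use the model of [1] with a square matrix. Let $\mathbb C_{\rm Biso}$ be the set of $M\in[0,1]^{n\times n}$ such that, for some permutations $\pi$ and $\eta$, the entries $M_{\pi^{-1}(k)\eta^{-1}(l)}$ are non-increasing in $k$ and in $l$.

Fix $\lambda_0\in(0,1]$. The *design* consists of $N'\sim\mathrm{Poi}(\lambda_0n^2)$ independent uniform positions $(i_t,j_t)$. Except in the noisy sorting problem, the responses are
$$Y_t=M_{i_tj_t}+\sigma Z_t,\qquad Z_t\ \text{i.i.d. }\mathcal N(0,1).$$

Given a threshold $p$ and a tolerance $h>0$, call an entry *high* if it is at least $p+h$ and *low* if it is at most $p-h$. There are two losses.

- For $\hat R\in\{0,1\}^{n\times n}$, the loss $L(\hat R)$ counts the high entries labelled $0$ and the low entries labelled $1$.
- For permutations $(\hat\pi,\hat\eta)$, the loss $\mathcal L_{p,h}(\hat\pi,\hat\eta)$ counts the pairs $(k,l)$ for which one of $M_{\pi^{-1}(k)\eta^{-1}(l)}$ and $M_{\hat\pi^{-1}(k)\hat\eta^{-1}(l)}$ is high and the other is low.

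The signal-to-noise ratio is
$$\theta=h\sqrt{\lambda_0}/\sigma .$$

For $\sigma^2$-subGaussian noise, including Bernoulli responses, Theorems 3.2 and 3.5 of [1] provide polynomial-time estimators such that, uniformly over $\mathbb C_{\rm Biso}$,
$$\mathbb E\,\mathcal L_{p,h}\lesssim \frac{(1+\sigma^2)\,n\log^{5/2}n}{\lambda_0h^2},\qquad \mathbb E\,L\lesssim \frac{(1+\sigma^2)\,n\log^{7/2}n}{\lambda_0h^2}.\tag{1}$$

In the Gaussian model, this gives the rate $n/\theta^2$ up to logarithms whenever $h\le\sigma$. To see this, apply (1) to the responses $\mathbf 1\{Y_t\ge p\}$. Their means $\Phi((M_{ij}-p)/\sigma)$ form a matrix of $\mathbb C_{\rm Biso}$. It has the same high and low entries for the threshold $1/2$ and the tolerance $\Phi(h/\sigma)-1/2\ge h/(3\sigma)$.

### 2.2 Low-degree procedures

A *statistic of degree $D$* is a polynomial of degree at most $D$ in the responses. Its coefficients may be arbitrary functions of the design, of $(n,p,h,\sigma,\lambda_0)$ and of external randomness.

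A classifier has degree $D$ if $\hat R_{ij}=\mathbf 1\{f_{ij}>0\}$ for some statistics $f_{ij}$ of degree $D$. A ranking $\hat\pi$ has degree $D$ if, for all $i\ne i'$, there is a statistic $f_{ii'}$ of degree $D$ with
$$\mathbf 1\{\hat\pi(i)<\hat\pi(i')\}=\mathbf 1\{f_{ii'}>0\}\quad\text{almost surely.}$$

This covers sorting the rows by any scores of degree $D$, such as Borda counts, linear least squares scores or iterates of the power method. We assume nothing about the symmetry or the variance of the polynomials.

## 3 Main results

### 3.1 Lower bound for threshold procedures

**Theorem 3.1.** *There exist numerical constants $c,c'>0$ such that the following holds. Assume that $p\in[1/4,3/4]$, that $\theta\sqrt n\ge1$ and that*
$$D^4h\sqrt{\log n}\le c\,(\sigma\wedge1).\tag{2}$$
*Let $\hat R$ and $\hat\pi$ have degree $D$, and let $\hat\eta$ be any estimator. Then both $\sup_{M\in\mathbb C_{\rm Biso}}\mathbb E_M L(\hat R)$ and $\sup_{M\in\mathbb C_{\rm Biso}}\mathbb E_M\mathcal L_{p,h}(\hat\pi,\hat\eta)$ are at least*
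$$c'\,\frac n{\theta^2}\left[\frac{\theta\sqrt n}{D^4}\ \wedge\ \frac1{D^8\,h\sqrt{\log n}}\right].\tag{3}$$

The bracket is the factor lost relative to the minimax rate. When $\theta\sqrt n<1$, the minimax risk is already of order $n^2$. The standard analysis of the Borda count gives a matching upper bound for small tolerances.

**Proposition 3.2.** *Sort the rows and the columns by the sums of their responses. These rankings have degree one and, if $\sigma\ge1$, they satisfy $\mathbb E_M\mathcal L_{p,h}\le 3n^{3/2}/\theta$ for all $M\in\mathbb C_{\rm Biso}$.*

Suppose that the assumptions of Theorem 3.1 hold, that $\sigma\ge1$ and that $h\theta\sqrt{n\log n}\le1$. Then the best worst-case risk of a ranking of degree $D$ lies between
$$c'D^{-8}\,n^{3/2}/\theta\qquad\text{and}\qquad 3\,n^{3/2}/\theta .$$
Substituting $h=n^{-\alpha}$ in (1), (3) and Proposition 3.2 gives the following.

**Corollary 3.3.** *Let $\sigma=\lambda_0=1$, $p=1/2$ and $h=n^{-\alpha}$, with $\alpha\in(0,1/2)$ fixed. For either loss, the risk $n^{1+2\alpha+o(1)}$ is achieved in polynomial time. In contrast:*

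1. *Every procedure of degree $n^{o(1)}$ has worst-case risk at least $n^{\min(1+3\alpha,\;3/2+\alpha)-o(1)}$. For ranking and $\alpha\ge1/4$, this exponent is attained in degree one.*
2. *Every procedure with worst-case risk $n^{1+2\alpha+o(1)}$ has degree at least $n^{\min(\alpha,\,1-2\alpha)/8-o(1)}$.*

With less noise, the separation approaches $\sqrt n$. For $\lambda_0=1$, $h=n^{-1/2}$, $\sigma=n^{\delta}h$ with a small fixed $\delta>0$, and $D=n^{o(1)}$, the bracket in (3) equals $n^{1/2-\delta-o(1)}$.

### 3.2 Noisy sorting

Let $\pi$ be a uniform permutation, let $h\le1/4$, and set
$$M_{ij}=\tfrac12+h\,\mathrm{sign}(\pi(j)-\pi(i)).$$
The design is as before, and $Y_t$ is now Bernoulli with mean $M_{i_tj_t}$. For an unordered pair $e$ of players, let $X_e$ record all games between them.

A function has *coordinate degree $D$* if it is a sum of square-integrable functions, each depending on at most $D$ of the $X_e$. This includes all polynomials of degree $D$ in the win counts.

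We ask which of two nearby players is the better one. Put $S=\mathrm{sign}(\pi(2)-\pi(1))$. For an integer $1\le\Delta\le n/4$, define the event
$$\mathcal A=\big\{|\pi(1)-\pi(2)|\le\Delta,\ \ \pi(1)\wedge\pi(2)\le n/2,\ \ \text{players 1 and 2 never meet}\big\}.$$

**Theorem 3.4.** *Every $f$ of coordinate degree $D$ satisfies*
$$\big|\mathbb E[Sf\mid\mathcal A]\big|\ \lesssim\ D\,\Delta\,h\sqrt{\lambda_0/n}\ \ \mathbb E[f^2\mid\mathcal A]^{1/2},\tag{4}$$
*even if $f$ is chosen with knowledge of $\pi(1)\wedge\pi(2)$. On the other hand, there is a polynomial-time estimator $\hat S$ such that*
$$\mathbb P(\hat S\ne S\mid\mathcal A)\lesssim\frac{\log^{5/2}n}{\lambda_0h^2\Delta}.\tag{5}$$

The new statement is (4), and (5) is deduced from (1). Take $h=1/4$, $\lambda_0=1$ and $\Delta=\lceil\log^3n\rceil$. Then $S$ is recovered in polynomial time with probability tending to one. Yet every polynomial of degree $o(\sqrt n/\log^3n)$ has mean squared error at least $1-o(1)$, asymptotically no better than the constant zero.

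This failure is not caused by the difficulty of approximating a final sign function, since the correlation itself vanishes.

## 4 Description of the hard instances

### 4.1 Intuition behind the construction

This subsection is informal and ignores factors depending on $D$ and $\log n$.

Give each row and each column an integer level, and let $M_{ij}$ increase by $2h$ per unit of level difference. The boundary of the level set runs through the blocks where the two levels agree. In each such block, plant a submatrix of height $2h$ and side $k\approx\sqrt n/\theta$.

An algorithm that first identifies the levels can search within each block. There, partial row sums reveal the submatrix. This localization is the purpose of the `Envelope` routine of [1].

We arrange that a polynomial sees a level only as a continuous quantity and learns nothing about its residue modulo an integer $Q$. It must then find the submatrices inside the whole $n\times n$ matrix, which it cannot do at this value of $k$. There is room for $(n/k)\wedge(1/h)$ blocks, and each costs $k^2$ errors. This gives (3).

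### 4.2 Definition of the prior

Let $C_0\geq 1$ be the constant of Lemma B.2. We choose a small numerical constant $c_1$, and then take $c$ in (2) small enough in terms of $C_0$ and $c_1$. Set
$$\tau=\frac1{100\,C_0D^{3/2}},\qquad\beta=\frac\tau{\sqrt D},\qquad\epsilon=\frac{c_1\beta}{\theta\sqrt n},$$
$$Q=\left\lfloor\frac1{2\epsilon}\wedge\frac{c_1\beta}{h\sqrt{\log n}}\right\rfloor,\qquad\rho=\frac{Q\epsilon}2,\qquad\Lambda=\frac Q\beta .$$
Under the assumptions of Theorem 3.1, we have $\epsilon\le1/2$, $Q\ge1$, $\rho\le1/4$ and $\Lambda\geq1$.

Let $B$ be the density of the sum of $2D+1$ independent uniform variables on $[-1/2,1/2]$. We regard the rows and the columns as $2n$ distinct *vertices*. Independently for each vertex $v$:

1. Draw independent variables $U_v\sim\mathcal N(0,1)$, $s_v\sim\mathrm{Ber}(\rho)$, and $z_v$ uniform on $\mathbb Z/Q\mathbb Z$.
2. Draw an integer $a_v$ in the residue class $z_v$, giving probability $B((a-\Lambda U_v)/Q)$ to each $a$ in this class.

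The probabilities in step 2 sum to one by Lemma B.1. For a row $i$ and a column $j$, put
$$M_{ij}=p-h+2h(a_i-a_j)+2h\,s_is_j\mathbf 1\{z_i=z_j\}.\tag{6}$$

The last term lies in $[0,2h]$, and $a_v$ determines $z_v$. Hence $M$ is monotone when the rows are ordered lexicographically by $(a_i,s_i)$ and the columns by $(-a_j,s_j)$. The entry $M_{ij}$ is high if $a_i>a_j$, or if $a_i=a_j$ and $s_is_j=1$. All other entries are low.

Fix two vertices $v_1\neq v_2$, an integer $a$ and $\omega\in\{0,1\}^2$. Let $\mathbb P^a_\omega$ be the joint law of the prior and the data, conditioned on $a_{v_1}=a_{v_2}=a$ and $(s_{v_1},s_{v_2})=\omega$.

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, every statistic $f$ of degree $D$ satisfies*
$$\big|\mathbb P^a_\omega(f>0)-\mathbb P^a_{\omega'}(f>0)\big|\le1/20\qquad\text{for all }\omega,\omega'\in\{0,1\}^2.$$

## 5 Extensions and discussion

### 5.1 Connection to the low-degree literature

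Several failures of low-degree predictions are known. Holmgren and Wein [13] and Buhai et al. [14] built counterexamples to versions of the low-degree conjecture. Huang and Mossel [15] showed that low-degree polynomials fall short of belief propagation for broadcasting on trees. Jia and Vijayaraghavan [16] gave a natural testing problem, from robust subspace recovery, where the method fails up to polynomial degree.

For estimation, Yu and Zadik [17] obtained separations for planted shortest paths, linear codes and subset sum. Their argument rests on the fact that a little extra noise destroys these problems. In Theorem 3.4, flipping a constant fraction of the outcomes at random only changes $h$ by a constant factor.

Our results do not contradict the conjecture of Hopkins [7], which concerns testing against a product distribution. Nor do they refute the gaps predicted in [10, 11, 12]. They show that a low-degree lower bound on a rate, in a permutation model, need not extend to algorithms that first sort coarsely and then average locally.

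### 5.2 Lower bounds against thresholds

Ruling out thresholded polynomials was raised as an open problem in [9]. Diakonikolas et al. [18] proved the first such bounds, for testing in non-Gaussian component analysis.

Like them, we use the relative anti-concentration inequality of Kane [19]. Lemma B.2 is a variant of its vector-valued form, due to Kelley and Meka [20]. The idea of conditioning on most of the Gaussian variance comes from this literature as well [20, 21]. Hiding information in low-order digits appears in [13], and discrete laws that match the moments of continuous ones are standard since [22].

The new ingredient is Lemma B.3. It works directly under the planted law and needs no comparison with pure noise. It also applies to the ordinary planted submatrix model
$$Y=\kappa\,r\tilde r^{\top}+Z\in\mathbb R^{n\times n},$$
where $Z$ is standard Gaussian and $r,\tilde r$ have i.i.d. $\mathrm{Ber}(\epsilon)$ entries with $\epsilon\le 1/2$. Dropping the levels from the proof of Proposition 4.1 gives
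$$|\mathbb P(f>0\mid r_1=1)-\mathbb P(f>0\mid r_1=0)|\le1/20$$
for every $f$ of degree $D$, as soon as $\kappa(\epsilon\sqrt n+\sqrt D)\le c/D^2$. Up to powers of $D$, this extends the recovery barrier of [8] from mean squared error to thresholds.

### 5.3 What remains open

Theorem 3.1 uses Gaussian noise and matrices with many values, and it gives nothing for constant $h$. Theorem 3.4 covers constant $h$ and binary data, but it bounds correlations and not thresholds. We have not determined the exact low-degree exponent for ranking when $\alpha<1/4$, nor for classification. The powers of $D$ in (3) are not optimized.

## A Reduction to two hidden bits

### A.1 Proof of Theorem 3.1

We assume Proposition 4.1 and show that both Bayes risks under (6) are at least a constant multiple of $n^2\rho^2/\Lambda$. This is the required order, because $\beta$ is a constant multiple of $D^{-2}$ and
$$\frac{n^2\rho^2}\Lambda=\frac{n^2\epsilon^2\beta Q}4\gtrsim\frac{\beta^2n^{3/2}}\theta\wedge\frac{\beta^4n}{\theta^2h\sqrt{\log n}} .$$
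By (2), $\theta\le h/\sigma\le cD^{-4}$. Hence, for $c$ small,
$$\frac{n\rho}\Lambda=\frac{c_1\beta^2\sqrt n}{2\theta}\ge\sqrt n,\qquad\text{and so}\qquad \frac{n^2\rho^2}\Lambda\ge n.\tag{7}$$

**Range of $M$.** The density $B$ is supported on $[-D-\frac12,D+\frac12]$, and $\beta(D+\frac12)\le1$. Thus $|a_v|\le\Lambda(|U_v|+1)$.

With probability at least $1-4n^{-7}$, all $|U_v|$ are at most $4\sqrt{\log n}$. In that case $|a_v|\le5c_1/h$ and $|M_{ij}-p|\le h+20c_1\le1/4$, so that $M\in\mathbb C_{\rm Biso}$. Both losses are at most $n^2$. Each worst-case risk is therefore at least the Bayes risk minus $4n^{-5}$, and this correction is negligible by (7).

**Law of the levels.** The level $a_v$ is independent of $s_v$. Its law is
$$q(a):=\mathbb P(a_v=a)=Q^{-1}\,\mathbb E\,B\big((a-\Lambda U_v)/Q\big).$$
This is the density at $a$ of $\Lambda U_v+Q\tilde\xi$, where $\tilde\xi$ is independent of $U_v$ and has density $B$. Hence $q(a)=\Lambda^{-1}\mathbb E\,\varphi(a/\Lambda-\beta\tilde\xi)$, which gives
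$$q(a)\ge\varphi(2)/\Lambda\ \text{ for }|a|\le\Lambda,\qquad\sum_{|a|\le\Lambda}q(a)^2\gtrsim1/\Lambda.\tag{8}$$

**Classification.** Apply Proposition 4.1 to a row $i$ and a column $j$. The entry $(i,j)$ is misclassified with probability at least
$$\sum_aq(a)^2\rho^2\big[\mathbb P^a_{11}(f_{ij}\le0)+\mathbb P^a_{00}(f_{ij}>0)\big]\ge0.95\,\rho^2\sum_aq(a)^2\gtrsim\rho^2/\Lambda .$$
Summing over the entries gives the claim.

**Ranking.** Let $d_i$ be the number of high entries in row $i$, and let $n_u=|\{i:d_i\ge u\}|$. Say that row $i$ is *misplaced at $u$* if $\mathbf 1\{d_i\ge u\}\ne\mathbf 1\{\hat\pi(i)\le n_u\}$. Every entry is high or low. So, for any $\hat\eta$,
$$\mathcal L_{p,h}\ge\sum_k\big|d_{\hat\pi^{-1}(k)}-d_{\pi^{-1}(k)}\big|=\sum_{u\ge1}\big|\{i:\ i\text{ is misplaced at }u\}\big| .$$

Let $R_a$ be the number of rows of level $a$. Let $J_a$ be the number of columns with $a_j=a$ and $s_j=1$, and let $e_a$ be the number of columns with $a_j<a$. A row of level $a$ has $d_i=e_a+s_iJ_a$. The intervals $(e_a,e_a+J_a]$ are disjoint.

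Call two rows of level $a$ an *inverted pair* if their bits $s$ differ and $\hat\pi$ puts the row with bit $0$ first. Let $I_a$ be the number of such pairs. For every integer $u\in(e_a,e_a+J_a]$, each inverted pair contains a row misplaced at $u$. Each row belongs to at most $R_a$ pairs. Therefore
$$\mathcal L_{p,h}\ge\sum_{a:\,R_a>0}I_a\,J_a/R_a.\tag{9}$$

Fix two rows $i\ne i'$ and $|a|\le\Lambda$. Under $\mathbb P^a_\omega$, we have $J_a\sim\mathrm{Bin}(n,\rho q(a))$ and $R_a-2\sim\mathrm{Bin}(n-2,q(a))$. By (7) and (8), $n\rho q(a)\gtrsim\sqrt n$. Chebyshev's inequality then gives $J_a/R_a\ge\rho/2$ with probability at least $0.9$.

The expected contribution of $\{i,i'\}$ to (9) is thus at least
$$\sum_{|a|\le\Lambda}q(a)^2\,\rho(1-\rho)\,\frac\rho2\,\big[\mathbb P^a_{10}(f_{ii'}\le0)+\mathbb P^a_{01}(f_{ii'}>0)-0.2\big].$$
By Proposition 4.1 the bracket is at least $0.75$, so this is $\gtrsim\rho^2/\Lambda$. Summing over the pairs concludes the proof. ∎

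### A.2 Proof of Proposition 3.2

Let $m_i=\sum_jM_{ij}$ and $\hat m_i=\lambda_0^{-1}\sum_{t:i_t=i}Y_t$. Then $\hat m_i$ has mean $m_i$ and variance at most $(1+\sigma^2)n/\lambda_0$.

Any two rows of $M$ are comparable entrywise, so their $\ell_1$ distance is $|m_i-m_{i'}|$. Replacing $\pi$ by $\hat\pi$ therefore changes the sorted matrix, in entrywise $\ell_1$ norm, by
$$\sum_k|m_{\hat\pi^{-1}(k)}-m_{\pi^{-1}(k)}|\le2\sum_i|\hat m_i-m_i|.$$
Here we used that sorting is an $\ell_1$ contraction. The same bound holds for the columns.

Each position counted by $\mathcal L_{p,h}$ contributes at least $2h$ to the total $\ell_1$ distance. Hence $2h\,\mathbb E\mathcal L_{p,h}\le4n\sqrt{(1+\sigma^2)n/\lambda_0}$, which gives the result for $\sigma\geq1$. ∎

## B Analysis of a threshold under the prior (proof of Proposition 4.1)

We state three lemmas, proved in Appendix C, and then combine them.

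### B.1 Two facts about polynomials

The first lemma is the classical reproduction property of B-splines.

**Lemma B.1.** *For every $x\in\mathbb R$ and every polynomial $P$ of degree at most $2D$,*
$$\sum_{k\in\mathbb Z}P(x+k)B(x+k)=\int P(y)B(y)\,dy .$$

**Lemma B.2.** *There is a numerical constant $C_0\geq 1$ with the following property. Let $g$ be a polynomial map of degree at most $D$ between Euclidean spaces, with Jacobian $\nabla g$, and let $U$ be standard Gaussian. Then*
$$\mathbb P\big(|\nabla g(U)|>C_0D^{3/2}|g(U)|\big)\le0.01 .$$

### B.2 The influence of one vertex

Fix a bipartite multigraph with degrees at most $d_*$ and edge multiplicities at most $\mu$. Let $(r_v)$ be independent variables indexed by its vertices. Each vertex is of one of two kinds:

- it is *free* if $r_v\sim\mathrm{Ber}(\epsilon_v)$ with $0\le\epsilon_v\le\epsilon$;
- it is *pinned* if $r_v$ is a constant in $(0,1]$.

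Let $\kappa>0$, and let $(V_t)$ be standard Gaussian variables indexed by the edges, independent of each other and of $r$. For an edge $t$ joining $v$ and $w$, set
$$W_t=\kappa\,r_vr_w+\tau V_t.\tag{10}$$

For a polynomial $g$ in the edge variables, $g^{v\to s}$ denotes the random variable $g(W)$ with $r_v$ replaced by $s$. We write $\nabla_vg$ for the vector of derivatives $\partial_tg$ over the edges $t$ incident to $v$.

**Lemma B.3.** *Assume that $\epsilon\le1/2$ and*
$$\gamma:=6\kappa\big(\epsilon\sqrt{d_*}+\sqrt{D\mu}\big)\le\tau/\sqrt D .$$
*Let $g$ have degree at most $\ell\le D$, and let $v$ be a vertex such that at most $D+1-\ell$ other vertices are pinned. Then, for all $s\in[0,1]$,*
$$\|g^{v\to s}-g^{v\to0}\|\le\gamma\,\|(\nabla_vg)^{v\to0}\|\le\frac{\gamma\sqrt D}\tau\,\|g^{v\to0}\|.\tag{11}$$

### B.3 Proof of Proposition 4.1

We show that the sign of $f$ is, with high probability, determined by variables whose law does not depend on $\omega$.

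**Step 1: conditioning.** View the design as a bipartite multigraph with one edge per observation. We have $\mathbb P(\mathrm{Poi}(m)\ge2m+x)\le e^{-x}$. So, with probability at least $0.99$, the degrees are at most $d_*=2\lambda_0n+3\log n$ and the multiplicities are at most $\mu=2+3\log n$. Fix such a design, and fix the external randomness.

Let $z^*$ be the residue of $a$. Call a vertex *exposed* if $s_v=1$ and $z_v\ne z^*$. Condition on the set of exposed vertices and on their residues, and put
$$r_v=s_v\mathbf 1\{z_v=z^*\}.$$
Then $(r_{v_1},r_{v_2})=\omega$. The other $r_v$ are independent Bernoulli variables, with parameter either $0$ or
$$\frac{\rho/Q}{1-\rho+\rho/Q}\le\epsilon .$$
The difference $s_is_j\mathbf 1\{z_i=z_j\}-r_ir_j$ equals one exactly when $i$ and $j$ are exposed with the same residue, and is zero otherwise. It is therefore fixed by the conditioning.

**Step 2: a change of variables.** Write $\sigma Z_t=\sigma'(U_t+\tau V_t)$, where $U_t,V_t$ are independent standard Gaussians and $\sigma'=\sigma/\sqrt{1+\tau^2}$. Define $W$ by (10) with $\kappa=2h/\sigma'\le3h/\sigma$.

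For $v\notin\{v_1,v_2\}$, set $\xi_v=(a_v-\Lambda U_v)/Q$. Then
$$a_v=\Lambda(U_v+\beta\xi_v),\qquad Y_t=\mathrm{const}_t+2h(a_{i_t}-a_{j_t})+\sigma'(U_t+W_t).$$
Let $U$ collect these $U_v$ and all the $U_t$. It is a standard Gaussian vector, independent of $(z,s,V)$. We can write
$$f=F\big(U+(\beta\xi,W)\big),$$
where $F$ is a polynomial of degree at most $D$ that does not depend on $\omega$.

The parameter of Lemma B.3 satisfies $\gamma\lesssim\epsilon\theta\sqrt n+(h/\sigma)\sqrt{D\log n}$. By the choice of $\epsilon$ and by (2), for $c_1$ and $c$ small,
$$\gamma\sqrt D/\tau\le0.01.\tag{12}$$

**Step 3: the levels carry no low-degree information on the residues.** Given $(U,V,z,s)$, the $\xi_v$ are independent. Each takes its values in a translate of $\mathbb Z$, with weights given by $B$. By Lemma B.1, its conditional moments up to order $2D$ are those of $B$.

Let $\tilde\xi_v$ be i.i.d. with density $B$, independent of everything else. For a fixed vector $u$, define the random variable
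$$F_\omega(u)=F\big(u+(\beta\tilde\xi,W)\big),\qquad\text{where }(r_{v_1},r_{v_2})=\omega,$$
and let $\phi(u)=\mathbb EF_{00}(u)$. Since $(f-\phi(U))^2$ has degree at most $2D$ in $\xi$,
$$\mathbb E^a_\omega\big[(f-\phi(U))^2\mid U=u\big]=\|F_\omega(u)-\phi(u)\|^2.\tag{13}$$

**Step 4: a Poincaré inequality.** Set $N(u)=\|F_{00}(u)\|$ and $N_1(u)=\|\nabla F_{00}(u)\|$. We claim that
$$\mathrm{Var}\,F_{00}(u)\le2\tau^2N_1(u)^2.\tag{14}$$
We tensorize the variance over the independent variables $\tilde\xi_v$, $V_t$ and $r_v$.

The uniform law on a unit interval has Poincaré constant at most $1/3$. Hence $\beta\tilde\xi_v$ has Poincaré constant at most $\beta^2(2D+1)/3\le\tau^2$. The variable $\tau V_t$ has Poincaré constant $\tau^2$. Together, these variables contribute at most $\tau^2N_1(u)^2$.

For the $r_v$, apply Lemma B.3 conditionally on $\tilde\xi$ to $g(\cdot)=F(u+(\beta\tilde\xi,\cdot))$. Their contribution is
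$$\sum_v\epsilon_v(1-\epsilon_v)\|g^{v\to1}-g^{v\to0}\|^2\le\epsilon\gamma^2\sum_v(1-\epsilon_v)\|(\nabla_vg)^{v\to0}\|^2\le\epsilon\gamma^2\sum_v\|\nabla_vg(W)\|^2 .$$
Each edge has two endpoints, so this is at most $2\epsilon\gamma^2N_1(u)^2\le\tau^2N_1(u)^2$. This proves (14).

**Step 5: the sign is frozen.** The map $u\mapsto F_{00}(u)$ is a polynomial of degree at most $D$ with values in a finite-dimensional subspace of $L^2$. Its norm is $N(u)$, and its Jacobian has norm $N_1(u)$. By Lemma B.2, with probability at least $0.99$ the value $u$ of $U$ satisfies
$$N_1(u)\le C_0D^{3/2}N(u).$$

Fix such a $u$. By (14) and the definition of $\tau$,
$$\|F_{00}(u)-\phi(u)\|\le0.02\,N(u),\qquad\text{and hence}\qquad|\phi(u)|\ge0.98\,N(u).$$
We pass from $00$ to $\omega$ by changing $r_{v_1}$ and then $r_{v_2}$. At most one other vertex is pinned at each step. So (11) and (12) give
$$\|F_\omega(u)-F_{00}(u)\|\le(1.01^2-1)N(u).$$
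Altogether, $\|F_\omega(u)-\phi(u)\|\le|\phi(u)|/20$.

If $\phi(u)\neq0$, then (13) and Markov's inequality show that $\mathbf 1\{f>0\}\ne\mathbf 1\{\phi(u)>0\}$ has conditional probability at most $1/400$. If $\phi(u)=0$, then $f=0$ almost surely given $U=u$, and the two indicators agree.

Set $\phi=0$ for the excluded designs, and remove all the conditioning of Step 1. We obtain
$$\big|\mathbb P^a_\omega(f>0)-\mathbb P^a_\omega(\phi(U)>0)\big|\le0.01+0.01+1/400<1/40 .$$
The variable $\phi(U)$ is a function of the design, the external randomness, the exposed vertices with their residues, and $U$. Its law does not depend on $\omega$, and the proposition follows. ∎

## C Proofs of the intermediary results

### C.1 Proof of Lemma B.1

The left-hand side is a continuous $1$-periodic function of $x$. Its $l$-th Fourier coefficient is the Fourier transform of $PB$ at $2\pi l$. This is a linear combination of the derivatives of order at most $2D$ of
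$$\hat B(t)=\left(\frac{\sin(t/2)}{t/2}\right)^{2D+1}$$
at $t=2\pi l$. They all vanish when $l\ne0$. The function is therefore constant and equal to its mean $\int PB$. ∎

### C.2 Proof of Lemma B.2

We follow Kane's rotation argument. Let $\psi$ be a nonzero trigonometric polynomial of degree at most $D$. Write $\psi(x)=e^{-\mathrm iDx}P(e^{\mathrm ix})$, where $P$ has at most $2D$ roots $\zeta_l$. Then
$$|\psi'(x)/\psi(x)|\le D+\sum_l|e^{\mathrm ix}-\zeta_l|^{-1}.$$

Let $x$ be a uniform angle and let $T\geq1$. For all $y>0$ we have $\mathbb P(|e^{\mathrm ix}-\zeta_l|\le y)\le y$. Hence $\mathbb E[|e^{\mathrm ix}-\zeta_l|^{-1}\wedge T]\le1+\log T$. Truncating each term at $T$ and applying Markov's inequality gives
$$\mathbb P\big(|\psi'(x)|>T|\psi(x)|\big)\le D(3+2\log T)/T.\tag{15}$$
This also holds if $\psi$ is identically zero.

Now take independent standard Gaussian vectors $U'$ and $w$, and set
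$$\psi(x)=\langle w,\,g(U\cos x+U'\sin x)\rangle .$$
This process is stationary, so (15) holds at $x=0$ with respect to the randomness of $(U,U',w)$.

Condition on $U$. The variable $\psi'(0)=\langle w,\nabla g(U)U'\rangle$ has second moment $|\nabla g(U)|^2$ and fourth moment at most $9|\nabla g(U)|^4$. By the Paley–Zygmund inequality, $|\psi'(0)|\ge|\nabla g(U)|/2$ with probability at least $1/16$. Also, $|\psi(0)|>3|g(U)|$ has probability at most $1/32$.

So, if $|\nabla g(U)|>6T|g(U)|$, then $|\psi'(0)|>T|\psi(0)|$ with conditional probability at least $1/32$. Consequently,
$$\mathbb P\big(|\nabla g(U)|>6T|g(U)|\big)\le32D(3+2\log T)/T .$$
It remains to take $T=C_0D^{3/2}/6$ with $C_0$ large. ∎

### C.3 Proof of Lemma B.3

The Hermite expansion in $V$, conditionally on $r$, gives $\tau^2\|\nabla g(W)\|^2\le D\|g(W)\|^2$. This proves the second inequality in (11).

We prove the first by induction on $\ell$, simultaneously for all admissible laws of $r$. The case $\ell=0$ is trivial. Let $\ell\ge1$, so that at most $D$ vertices other than $v$ are pinned. The induction hypothesis allows one more pinned vertex. It implies that
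$$\|G^{w\to s'}\|\le2\|G^{w\to0}\|\tag{16}$$
for every polynomial $G$ of degree at most $\ell-1$, every vertex $w$ and every $s'\in[0,1]$, even after $v$ has been pinned.

Fix $s\in[0,1]$ and set $r_v=s$. Let $A=\|(\nabla_vg)^{v\to s}\|$. For a neighbour $w$ of $v$, let $G_w$ be the sum of $\partial_tg$ over the edges $t$ joining $v$ and $w$. Then
$$\frac d{ds}g^{v\to s}=\kappa\sum_wr_wG_w(W).$$
By the Cauchy–Schwarz inequality,
$$\sum_w\|G_w(W)\|\le\sqrt{d_*}\,A,\qquad\sum_w\|G_w(W)\|^2\le\mu A^2.\tag{17}$$

For a free neighbour $w$, put $H_w=G_w^{w\to1}$. This variable does not depend on $r_w$, and $r_wG_w(W)=r_wH_w$. By (16), and because $\mathbb P(r_w=0)\ge1/2$,
$$\|H_w\|\le2\|G_w^{w\to0}\|\le2\sqrt2\,\|G_w(W)\|.\tag{18}$$
We split the sum as
$$\sum_wr_wG_w(W)=\sum_{w\text{ pinned}}r_wG_w(W)+\sum_{w\text{ free}}\epsilon_wH_w+\sum_{w\text{ free}}(r_w-\epsilon_w)H_w .$$

**First sum.** It involves at most $D\mu$ edges, so its norm is at most $\sqrt{D\mu}\,A$.

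**Second sum.** By (17) and (18), its norm is at most $2\sqrt2\,\epsilon\sqrt{d_*}\,A$.

**Third sum.** Condition on $V$ and on the variables $r_{v'}$ on the same side as $v$. Every $W_t$ is then an affine function of the variables on the opposite side. Hence $H_w$ has degree at most $D-1$ in these variables.

Expand $(r_w-\epsilon_w)H_w$ in the orthogonal products $\prod_{w'\in E}(r_{w'}-\epsilon_{w'})$, where $E$ ranges over sets of free vertices on the opposite side. Only sets with $w\in E$ and $|E|\le D$ occur. Each product thus appears for at most $D$ values of $w$. Applying Cauchy–Schwarz to each coefficient, and then (17) and (18), we get
$$\Big\|\sum_{w\text{ free}}(r_w-\epsilon_w)H_w\Big\|^2\le D\sum_{w\text{ free}}\epsilon_w(1-\epsilon_w)\|H_w\|^2\le2D\mu A^2 .$$

Adding the three bounds gives
$$\Big\|\frac d{ds}g^{v\to s}\Big\|\le3\kappa\big(\epsilon\sqrt{d_*}+\sqrt{D\mu}\big)A=\frac{\gamma A}2.$$
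Finally, (16) applied to each $\partial_tg$ at the vertex $v$ gives $A\le2\|(\nabla_vg)^{v\to0}\|$. Integrating over $s$ completes the induction. ∎

## D Proof for noisy sorting (Theorem 3.4)

We first record a classical inequality.

**Lemma D.1.** *If $P$ has degree at most $k$, then for every $N\geq1$,*
$$P(0)^2\le\frac{(k+1)^2}N\sum_{x=0}^{N-1}P(x)^2 .$$

*Proof.* The claim is trivial if $k\ge N$. Otherwise, expand $P$ in the discrete Chebyshev polynomials $t_0,\dots,t_k$, which are orthogonal on $\{0,\dots,N-1\}$. By [23, §2.8],
$$|t_l(0)|=\prod_{j=1}^l(N-j),\qquad\sum_{x=0}^{N-1}t_l(x)^2=\frac N{2l+1}\prod_{j=1}^l(N^2-j^2).$$
Thus $t_l(0)^2\le\frac{2l+1}N\sum_xt_l(x)^2$. The lemma follows from Cauchy–Schwarz and $\sum_{l\le k}(2l+1)=(k+1)^2$. ∎

Given $\pi$, the $X_e$ are independent. Each follows one of two laws, according to which player of $e$ is ahead. A pair plays $\mathrm{Poi}(2\lambda_0)$ games, so the $\chi^2$ divergence between these two laws is, in either direction,
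$$\nu=\exp\Big(\frac{8\lambda_0h^2}{1/4-h^2}\Big)-1\lesssim\lambda_0h^2 .$$

Let $\mathbb E_{a,b}$ denote expectation given that $\pi(1)=a$, $\pi(2)=b$, and players 1 and 2 never meet. Put
$$m(a,b)=\mathbb E_{a,b}f,\qquad\|f\|_{a,b}=(\mathbb E_{a,b}f^2)^{1/2}.$$
The next lemma bounds the effect of moving the weaker player down by one rank.

**Lemma D.2.** *If $f$ has coordinate degree $D$ and $b<a<n$, then*
$$|m(a+1,b)-m(a,b)|\le2D\sqrt{\frac\nu{n-a}}\ \|f\|_{a,b}.$$
*The same holds with the roles of the two players exchanged.*

*Proof.* For $u\in\{a+1,\dots,n\}$, let $k=\pi^{-1}(u)$. Define $\ell_u$ so that $1+\ell_u$ is the likelihood ratio of "$k$ is ahead of 1" to "1 is ahead of $k$", evaluated at $X_{\{1,k\}}$. Set
$$\psi(u)=\mathbb E_{a,b}[f\ell_u].$$
We use three properties of $\psi$.

(i) *We have $\psi(a+1)=m(a+1,b)-m(a,b)$.* Exchanging the ranks $a$ and $a+1$ is a bijection between the two sets of permutations involved. It changes only the law of $X_{\{1,k\}}$, for $k=\pi^{-1}(a+1)$.

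(ii) *We have $\sum_{u>a}\psi(u)^2\le\nu\|f\|_{a,b}^2$.* Given $\pi$, the $\ell_u$ are independent and centred, with variance $\nu$. They are therefore orthogonal, and Bessel's inequality applies.

(iii) *On $\{a+1,\dots,n\}$, the function $\psi$ is a polynomial of degree at most $2D-2$.* By linearity, we may assume that $f$ depends on a set $E$ of at most $D$ pairs. We have
$$\psi(u)=\frac1{n-2}\sum_{k\ge3}\mathbb E_{a,b}[f\ell_u\mid\pi(k)=u].$$
The $k$-th term vanishes unless $\{1,k\}\in E$. In that case, $E$ involves $j\le2D-2$ players other than $1$, $2$ and $k$. The expectation of $f\ell_u$ given $\pi$ depends only on the relative order of these $j+3$ players.

Consider a relative order that places $j_1,\dots,j_4$ of the $j$ players in the four intervals cut out by $b<a<u$. Its conditional probability is
$$\frac{(n-3-j)!}{(n-3)!}\binom{b-1}{j_1}\binom{a-b-1}{j_2}\binom{u-a-1}{j_3}\binom{n-u}{j_4}.$$
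This is a polynomial in $u$ of degree at most $j$, which proves (iii).

Apply Lemma D.1 to $x\mapsto\psi(a+1+x)$ with $N=n-a$, and use (i) and (ii). ∎

**Proof of (4).** Condition on $\mathcal A$ and on $\pi(1)\wedge\pi(2)=b$, and write $\mathbb E_b$ for the resulting expectation. The pair $(\pi(1),\pi(2))$ is then uniform over the $2\Delta$ values $(b,b+k)$ and $(b+k,b)$, for $1\le k\le\Delta$.

Exchanging players 1 and 2 when they are adjacent only affects games between them, and there are none. Hence $m(b,b+1)=m(b+1,b)$.

Since $n-b-\Delta\ge n/4$, telescoping with Lemma D.2 gives, for every $k\le\Delta$,
$$|m(b,b+k)-m(b+k,b)|\le4D\sqrt{\frac\nu n}\sum_{l=1}^\Delta\big(\|f\|_{b,b+l}+\|f\|_{b+l,b}\big)\le8D\Delta\sqrt{\frac\nu n}\,(\mathbb E_bf^2)^{1/2}.$$
It follows that
$$|\mathbb E_b[Sf]|=\frac1{2\Delta}\Big|\sum_{k=1}^\Delta\big[m(b,b+k)-m(b+k,b)\big]\Big|\le4D\Delta\sqrt{\frac\nu n}\,(\mathbb E_bf^2)^{1/2}.$$
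This holds for each $b$ separately, so $f$ may depend on $b$. Averaging over $b$ and using Jensen's inequality proves (4).

**Proof of (5).** Relabel the players uniformly at random and compute the estimator $(\hat\pi,\hat\eta)$ of (1) with $p=1/2$. Undo the relabelling, and let $\hat S=\mathrm{sign}(\hat\pi(2)-\hat\pi(1))$.

Row $i$ of $M$ has $n-\pi(i)$ high entries and exactly one entry that is neither high nor low. Therefore
$$\mathcal L_{1/2,h}(\hat\pi,\hat\eta)\ge\sum_i\big(|\hat\pi(i)-\pi(i)|-1\big).$$
By [24], the number of pairs ordered differently by $\hat\pi$ and $\pi$ is at most $\sum_i|\hat\pi(i)-\pi(i)|$. By (1), its expectation is thus $\lesssim n\log^{5/2}n/(\lambda_0h^2)$.

All pairs are equally likely to be misordered, so
$$\mathbb P(\hat S\ne S)\lesssim\frac{\log^{5/2}n}{n\lambda_0h^2}.$$
Finally,
$$\mathbb P(\mathcal A)=e^{-2\lambda_0}\frac{2\lfloor n/2\rfloor\Delta}{n(n-1)}\ge e^{-2}\frac\Delta n .$$
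Dividing the first bound by the second gives (5). ∎
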